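\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\def\bw{\mathbf{w}}\def\bz{\mathbf{z}}\def\bn{\mathbf{n}}
\def\bg{\mathbf{g}}\def\bh{\mathbf{h}}\def\bd{\mathbf{d}}
\def\by{\mathbf{y}}\def\bu{\mathbf{u}}\def\bH{\mathbf{H}}
\def\bpi{\boldsymbol{\pi}}
\def\Re{\operatorname{Re}}\def\Im{\operatorname{Im}}
\def\avg{\operatorname{avg}}

\title{A Sharp Penalty Threshold for Removing the Sampling Error\\
of Batch ADMM with Equal-Sized Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Batch ADMM (BADM) trains a model by cycling through $B$ batches of data, with a penalty $\sigma$ and a proximal parameter $\rho$. Its existing guarantee bounds the squared gradient by $12\delta+O(1/K)$ after $K$ steps, where $\delta$ measures the sampling error. We study when the term in $\delta$ can be removed without increasing the penalty. We consider $\eta$-smooth non-convex losses, finite $\delta$, $B\ge2$ equally split batches, zero initial multipliers, and parameters with $\sigma\ge\eta/3$ and $\sigma+2\rho\ge5\eta$. In this setting there is a sharp threshold at $\sigma=\eta B/4$. Above it, the worst-case coefficient of $\delta$ is $O(1/\rho)$, so that any accuracy can be reached with a fixed penalty. Below it, this coefficient is bounded away from zero and grows linearly in $\rho$. For $B\ge3$ our upper and lower bounds on the coefficient match in $\sigma$, $\rho$ and $B$, up to factors that depend only on the relative distance to the threshold. For $\sigma\ge2\eta$ we also find its supremum over $B$ in closed form. In the parameter range of the existing guarantee, this replaces $12\delta$ by $\delta/100$, the best constant that is independent of $B$.
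\end{abstract}

\section{Introduction}

Deep models are trained on one batch of data at a time, so each step uses an inexact gradient. When the parameters of the optimizer are constant, this usually leaves an error floor: a level below which the full gradient cannot be guaranteed to fall. This paper studies the floor of the batch alternating direction method of multipliers (BADM) of Wang, Zhou and Li \cite{badm}.

\subsection{SGD-based learning algorithms}

Stochastic gradient descent (SGD) with a bounded bias has a floor proportional to the squared bias \cite{biased}. If every batch is visited once per epoch, the errors nearly cancel, and the floor is proportional to the squared step size. Shrinking the step with the horizon then gives the rate $O(K^{-2/3})$ on smooth non-convex problems \cite{mkr,nguyen,koloskova}. The same order was obtained with momentum in \cite{smg,rrm}. These results remove the floor by sending the step size to zero.

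Momentum also acts as a filter on the errors. Shaw and Whalley \cite{shaw} showed that it reduces the bias of sampling without replacement on strongly convex problems, and Domingo-Enrich \cite{domingo} studied shuffling on quadratics through power spectra. On the other hand, momentum can amplify adversarial errors. G\"urb\"uzbalaban \cite{hinf} computed this amplification for strongly convex quadratics.

\subsection{ADMM-based learning algorithms}

With full gradients, non-convex consensus ADMM converges when the penalty is large enough \cite{hong}. Themelis and Patrinos \cite{themelis} found tight penalty conditions when the sub-problems are solved exactly. BADM instead linearizes its sub-problems and uses a different batch at each step. For $\eta$-smooth losses and $\sigma\ge\max\{5\eta,5\rho\}$, the main theorem of \cite{badm} states that
\begin{equation}\label{old}
\min_{1\le k\le K}\|\nabla F(\bz^k)\|^2\le12\delta+\frac{24\sigma(\mathcal L^0-F^*)}{K}.
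\end{equation}
Here $\mathcal L^0$ is the initial augmented Lagrangian and $\delta$ is the sampling error, which \cite{badm} regards as unavoidable. Every pair $(\sigma,\rho)$ reported in the experiments of \cite{badm} has $\sigma<5\rho$, and so lies outside this theorem. The later algorithm PISA \cite{pisa} uses preconditioning and geometrically increasing penalties, and its analysis does not address a fixed penalty.

\subsection{Our contribution}

We leave BADM unchanged and keep the smoothness and bounded-error assumptions of \cite{badm}. The multipliers start at zero, and the parameters satisfy $\sigma\ge\eta/3$ and $\sigma+2\rho\ge5\eta$. In particular, every $\rho>0$ is allowed when $\sigma\ge5\eta$. The first two results concern $B\ge2$ equally split batches, and their constants depend only on the relative distance from $\sigma$ to $\eta B/4$.

\begin{itemize}[leftmargin=12pt]
\item For $\sigma>\eta B/4$, we prove a non-asymptotic bound whose floor has order
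\[
\Big(\frac{\eta B^2}{\sigma B+\rho}\Big)^2\Big(1+\frac{\eta\rho}{\sigma^2B^2}\Big)\delta .
\]
It vanishes as $\rho\to\infty$, although the effective step size $1/\sigma$ stays fixed. For $B\ge3$ this order is attained.

\item For $\sigma<\eta B/4$, the worst-case floor has order $(1+\eta\rho/\sigma^2)\delta$. No choice of $\rho$ removes it, so the constant $1/4$ in the threshold is exact.

\item For $\sigma\ge2\eta$ and batches of any sizes, we find the best coefficient of $\delta$ that is independent of $B$. In the range of \eqref{old}, the constants $12$ and $24$ become $1/100$ and $2$.
\end{itemize}

The main step is to apply a sharp smoothness inequality to each batch loss between two consecutive visits to that batch. We then estimate the resulting quadratic form in the frequency domain, a technique that comes from control theory; see \cite{iqc,gannot} for its use in optimization.

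\subsection{Organization}

Section \ref{sec:alg} recalls BADM and states the results. Section \ref{sec:comp} compares them with earlier guarantees. Section \ref{sec:eval} constructs the worst-case problems, and Section \ref{sec:conc} concludes. The upper bounds are proved in the two appendices.

\section{The BADM Algorithm}\label{sec:alg}

We first fix the notation and the model, and then reduce BADM to a recursion in two vectors.

\subsection{Notation}

The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Euclidean inner product and norm. We identify $\mathbb R^2$ with $\mathbb C$. A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $X\lesssim Y$ if $X\le cY$ with a constant $c$ that depends only on the margin $\varepsilon$ introduced below. The constant is absolute where no margin appears. The notation $X\asymp Y$ means $X\lesssim Y\lesssim X$. Inside the proofs of Appendix \ref{app:B}, $O(\cdot)$ follows the same convention.

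\subsection{Model description}

The $N$ samples are split into sub-batches $\mathbb N_{bs}$, where $b=1,\ldots,B$ indexes the batch and $s=1,\ldots,S$. Let $F_{bs}$ be the mean loss on $\mathbb N_{bs}$, and let $F_s$ be the mean loss on $\bigcup_b\mathbb N_{bs}$. With $\alpha_s:=\sum_b|\mathbb N_{bs}|/N$, the total loss is
\[
F=\sum_s\alpha_sF_s,\qquad \sum_s\alpha_s=1 .
\]
We always suppose that $F^*:=\inf F>-\infty$.

\subsection{The algorithm and its reduced form}

Let $\sigma,\rho>0$ and $\tau:=\sigma+\rho$. Step $k\ge1$ of BADM uses the batch $b\equiv k\pmod B$ and computes
\begin{equation}\label{badm}
\begin{aligned}
\bz^k&=\textstyle\sum_s\alpha_s(\bz_s^{k-1}+\bpi_s^{k-1}/\sigma),\\
\bz_s^k&=\bz^k-(\nabla F_{bs}(\bz^k)+\bpi_s^{k-1})/\tau,\\
\bpi_s^k&=\bpi_s^{k-1}+\sigma(\bz_s^k-\bz^k).
\end{aligned}
\end{equation}
We start from $\bpi_s^0=0$ and a common point $\bz_s^0=\bz^0$. Then $\bz^1=\bz^0$, and the quantity $\mathcal L^0-F^*$ in \eqref{old} equals
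\[
\Delta:=F(\bz^1)-F^* .
\]
A bound of the form \eqref{old} needs some restriction on the multipliers. Indeed, take $B=S=1$, $F=\eta\|\cdot\|^2/2$, $\bz^0=0$ and $\bpi_1^0\ne0$. Its right-hand side is then zero, while $\nabla F(\bz^1)\ne0$.

Define the batch losses $f_b:=\sum_s\alpha_sF_{bs}$, with the index read modulo $B$, and put
\[
\bg^k:=\nabla F(\bz^k),\qquad \bh^k:=\nabla f_k(\bz^k),\qquad
\bn^k:=\frac1\sigma\sum_s\alpha_s\bpi_s^k,\qquad \bd^k:=\bz^{k+1}-\bz^k .
\]

\begin{lemma}\label{lem:red}
The iterates of BADM satisfy $\bn^0=0$ and, for $k\ge1$,
\begin{equation}\label{rec}
\tau\bn^k=\rho\bn^{k-1}-\bh^k,\qquad \bd^k=2\bn^k-\bn^{k-1}.
\end{equation}
\end{lemma}

\begin{proof}
The last two lines of \eqref{badm} give $\tau\bpi_s^k=\rho\bpi_s^{k-1}-\sigma\nabla F_{bs}(\bz^k)$. Averaging over $s$ yields the first identity. The last line also gives $\sum_s\alpha_s\bz_s^k=\bz^k+\bn^k-\bn^{k-1}$. Substituting this in the first line at step $k+1$ yields the second.
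\end{proof}

\subsection{Convergence analysis}

The first two assumptions are those of \cite{badm}.

\begin{assumption}\label{a1}
The loss of every sample is $\eta$-smooth.
\end{assumption}

\begin{assumption}\label{a2}
The sampling error $\delta:=100\sup_{b,s,\bw}\|\nabla F_s(\bw)-\nabla F_{bs}(\bw)\|^2$ is finite.
\end{assumption}

They imply that $F$ and all $f_b$ are $\eta$-smooth, and that
\[
\|\nabla f_b-\nabla F\|\le\zeta:=\sqrt\delta/10 .
\]
The results that depend on $B$ also require equally split batches.

\begin{assumption}\label{a3}
The size $|\mathbb N_{bs}|$ does not depend on $b$.
\end{assumption}

This gives $F=\frac1B\sum_bf_b$. Without it, an epoch of BADM may weight the samples differently from $F$. Throughout the paper the parameters satisfy
\begin{equation}\label{range}
\sigma\ge\eta/3,\qquad \sigma+2\rho\ge5\eta .
\end{equation}
We bound the mean $\mathcal G_K:=\frac1K\sum_{k=1}^K\|\nabla F(\bz^k)\|^2$, which is at least the minimum in \eqref{old}. Define
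\[
a_1:=\frac{(\rho+\sigma)(\rho-\eta)}{\eta^2},\qquad
a_2:=\frac{2\eta\rho-\eta\sigma-\sigma^2}{\eta^2},
\]
and, for $\sigma\ge2\eta$,
\[
\kappa:=\begin{cases}
1,&a_2\le0,\\[0.5ex]
\big[1-\tfrac14(\sqrt{a_1+2a_2}-\sqrt{a_1})^2\big]^{-1},&a_2>0 .
\end{cases}
\]
Our first result holds for any number of batches.

\begin{theorem}\label{thm:A}
Let Assumptions \ref{a1} and \ref{a2} and condition \eqref{range} hold. For every $K\ge1$:
\begin{enumerate}[label=(\roman*)]
\item if $\sigma\ge2\eta$ and $a_2\le0$, then $\mathcal G_K\le\delta/100+2\sigma\Delta/K$;
\item if $\sigma\ge2\eta$ and $a_2>0$, then $\mathcal G_K\le\kappa\,(\delta/100+5\sigma\Delta/K)$, and $1<\kappa\le1+3\eta\rho/\sigma^2$;
\item in all cases, $\mathcal G_K\lesssim(1+\eta\rho/\sigma^2)(\delta+\sigma\Delta/K)$.
\end{enumerate}
\end{theorem}

The main result shows that the floor behaves very differently once $\sigma$ exceeds $\eta B/4$. Let
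\[
\varphi:=\Big(\frac{\eta B^2}{\sigma B+\rho}\Big)^2\Big(1+\frac{\eta\rho}{\sigma^2B^2}\Big).
\]

\begin{theorem}\label{thm:B}
Let Assumptions \ref{a1}--\ref{a3} and condition \eqref{range} hold. Let $B\ge2$, $\varepsilon\in(0,1)$ and $\sigma\ge(1+\varepsilon)\eta B/4$. Then for every $K\ge1$,
\[
\mathcal G_K\lesssim\varphi\,\delta+\Big(\sigma+\frac{\eta\rho}{\sigma}\Big)\frac{\Delta+\delta/\eta}{K}.
\]
\end{theorem}

For example, fix the problem and any $\sigma>\eta B/4$. A run of length $K$ with $\rho=3\eta\sqrt K$ has $\mathcal G_K=O(K^{-1/2})$, with no residual term.

To describe the sharpness of these bounds, define the worst-case floor coefficient
\[
\Gamma_B(\sigma,\rho):=\sup\ \frac{\inf_{k\ge1}\|\nabla F(\bz^k)\|^2}{\delta/100}.
\]
The supremum is over all dimensions, all starting points, and all problems with $B$ batches and $\delta>0$ that satisfy Assumptions \ref{a1}--\ref{a3}. Any guarantee of the form $\min_{k\le K}\|\nabla F(\bz^k)\|^2\le c\,\delta/100+o(1)$ on this class must have $c\ge\Gamma_B$.

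\begin{theorem}\label{thm:C}
Let \eqref{range} hold, $B\ge2$ and $\varepsilon\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item If $\sigma\le(1-\varepsilon)\eta B/4$, then $\Gamma_B\asymp1+\eta\rho/\sigma^2$.
\item If $\sigma\ge(1+\varepsilon)\eta B/4$, then $\Gamma_B\lesssim\varphi$. If moreover $B\ge3$, then $\Gamma_B\asymp\varphi$.
\item If $\sigma\ge2\eta$, then $\sup_B\Gamma_B=\lim_{B\to\infty}\Gamma_B=\kappa$.
\end{enumerate}
In particular, for fixed $B\ge2$ and $\sigma\ge\eta/3$,
\[
\lim_{\rho\to\infty}\Gamma_B(\sigma,\rho)=
\begin{cases}\infty,&\sigma<\eta B/4,\\ 0,&\sigma>\eta B/4.\end{cases}
\]
\end{theorem}

The value $\eta B/4$ has a simple explanation. By \eqref{rec}, moving a distance $d$ at every step requires batch gradients of size $\sigma d$. Each batch loss is then evaluated at points a distance $Bd$ apart. A periodic $\eta$-smooth function can have slope $\eta Bd/4$, and no more, at all of these points. Hence below the threshold the iterates can keep moving while no batch loss decreases.

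\section{Comparison with other algorithms}\label{sec:comp}

The range $\sigma\ge\max\{5\eta,5\rho\}$ of \cite{badm} is contained in case (i) of Theorem \ref{thm:A}. For our initialization, that case divides the floor in \eqref{old} by $1200$ and the other term by $12$. By Theorem \ref{thm:C}(iii), the floor cannot be lowered further without using the value of $B$.

Lemma \ref{lem:red} shows that BADM is an incremental momentum method with effective step size $1/\sigma$ and momentum $\rho/\tau$. For $\rho=\sigma$ it is the incremental gradient method. For $\rho>\sigma$ it belongs to the quasi-hyperbolic family \cite{qhm}. The known floor of the incremental gradient method has order $(\eta B/\sigma)^2\delta$ when $\sigma$ is a large enough multiple of $\eta B$ \cite{mkr,nguyen,koloskova}. Theorem \ref{thm:B} recovers this order for $\rho\le\sigma B$. For larger $\rho$ it gives more, since
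\[
\varphi\le\Big(\frac{\eta B}{\sigma}\Big)^2\Big[\Big(\frac{\sigma B}{\rho}\Big)^2+\frac\eta\rho\Big].
\]
Thus the floor can be removed without the vanishing steps of \cite{mkr,nguyen,koloskova,smg,rrm} and without the growing penalties of \cite{pisa}. Our concern is the fixed penalty, but the theorem also allows both parameters to grow. For a fixed problem, taking $\sigma$ of order $K^{1/5}$ and $\rho$ of order $K^{2/5}$ in it gives $O(K^{-4/5})$.

Finally, the penalty conditions of \cite{hong,themelis} concern full gradients, where there is no sampling error. The threshold in Theorem \ref{thm:C} is of a different kind. The floor is finite on both sides of it, and what changes is whether a large proximal parameter suppresses the sampling error or amplifies it.

\section{Worst-case evaluation of BADM}\label{sec:eval}

This section proves Theorem \ref{thm:C}. Its upper bounds follow from Theorems \ref{thm:A} and \ref{thm:B} by letting $K\to\infty$. For the lower bounds we take $S=1$ and one sample per batch, so that we may prescribe $f_1,\ldots,f_B$ directly. Rotating orbits were used as counterexamples for momentum in \cite{cycles}, and piecewise quadratic functions are familiar worst cases for gradient descent \cite{akz}. Our constructions couple a rotation to a uniform drift.

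Dividing the losses, the multipliers, $\sigma$ and $\rho$ by $\eta$ does not change $\bz^k$. \emph{We therefore set $\eta=1$ here and in the appendices.}

\subsection{Orbits and building blocks}

An \emph{orbit} is a solution of \eqref{rec} with arbitrary $\bn^0$. In a real coordinate, $t^k=kd$ is an orbit if the batch gradients along it equal $-\sigma d$. In a complex coordinate, $x^k=x^0e^{i\omega k}$ is an orbit if they equal $\Lambda(\omega)x^k$, where
\[
\Lambda(\omega):=-\frac{(\xi-1)(\tau\xi-\rho)}{2\xi-1},\qquad \xi=e^{i\omega}.
\]
With $v:=|\xi-1|^2\in[0,4]$, expansion gives
\begin{equation}\label{Lam}
|\Lambda|^2=\frac{v(\sigma^2+\rho\tau v)}{1+2v},\qquad
\Re\Lambda=\frac{v(2\rho-\sigma+\tau v)}{2(1+2v)},\qquad
J:=-\Im\Lambda=\frac{(\sigma+\tau v)\sin\omega}{1+2v}.
\end{equation}
In particular, $|\Lambda(\omega)|\asymp\sigma\omega+\rho\omega^2$ on $[0,\pi]$.

The next lemma shows that any orbit can be reached from zero multipliers.

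\begin{lemma}\label{lem:launch}
Let $f_1,\ldots,f_B$ be $L$-smooth with $L<1$. Suppose that their mean $F$ is bounded below and that $0<\sup_{b,\bz}\|\nabla f_b(\bz)-\nabla F(\bz)\|\le\zeta$. If some orbit has $\|\nabla F(\bz^k)\|\ge G$ for all $k\ge1$, then $\Gamma_B\ge G^2/\zeta^2$.
\end{lemma}

\begin{proof}
Let $\bz':=\bz^2-2\bn^1$ and $\ell:=(1-L)/3$. Choose an $\ell$-smooth $W\in C_c^\infty$ with $\nabla W(\bz')=-\tau\bn^1-\nabla f_1(\bz')$. A linear function times a wide cutoff will do. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ near $0$, and compactly supported in $(-1,1)$. For $A>G$, let $U'(t)=-\max\{0,A-\ell|t|\}$, and set
\[
\tilde f_b(\bz,t):=f_b(\bz)+U(t)+\chi(\tau t/A)W(\bz).
\]
For large $A$ these functions are $1$-smooth. The added terms are bounded and independent of $b$. Hence the mean is bounded below and the sampling error is unchanged.

Start BADM at $(\bz',0)$, where the full gradient has norm at least $A$. The first step produces the averaged multiplier $(\bn^1,A/\tau)$ and the point $(\bz^2,2A/\tau)$. Let $n_t^k$ be the $t$-component of the averaged multiplier. Since $U'\le0$, induction gives $n_t^k\ge0$ and
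\[
t^{k+1}=n_t^k+\sum_{j=1}^kn_t^j\ge A/\tau .
\]
So the last term of $\tilde f_b$ vanishes near all later iterates, and their $\bz$-components follow the given orbit.
\end{proof}

Fix a smooth, compactly supported $\psi:\mathbb C\to\mathbb C$ with $\psi(x)=x$ for $|x|\le2$. Let $c_0\ge3$ bound the norms of the gradient and the Hessian of $(t,x)\mapsto\Re(e^{-it}\psi(x))$. For $A\in\mathbb C$ and $R>0$, define
\[
\Psi^\pm_{A,R}(t,x):=R\,\Re\big(\bar A\,e^{\mp it/R}\,\psi(x/R)\big).
\]
This function is bounded and $(c_0|A|/R)$-smooth, and its gradient has norm at most $c_0|A|$. At a point where $|x|\le R$ and $Ae^{\pm it/R}=\Lambda(\omega)x$, differentiation gives
\begin{equation}\label{gadget}
\nabla_x\Psi^\pm_{A,R}=\Lambda(\omega)x,\qquad
\partial_t\Psi^\pm_{A,R}=\pm J(\omega)|x|^2/R .
\end{equation}
We first use it to turn a drift into a large gradient.

\begin{lemma}\label{lem:load}
Let \eqref{range} hold and $\varepsilon\in(0,1)$. There are $\Omega\in(0,\pi)$ and $\sigma'\in(0,\varepsilon\sigma/4]$ with the following property. For every $d>0$ there are $r>0$ and a bounded $(\varepsilon/4)$-smooth function $\Phi_d(t,x)$ such that, at all points $(t^k,x^k)=(kd,re^{i\Omega k})$,
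\[
\partial_t\Phi_d=\sigma'd,\qquad \nabla_x\Phi_d=\Lambda(\Omega)x^k,\qquad
|\nabla_x\Phi_d|\gtrsim(\sigma+\sqrt\rho)\,d .
\]
\end{lemma}

\begin{proof}
Since $\Lambda(0)=0$ and $\Lambda(\pi)=(2\sigma+4\rho)/3>1$, some $\Omega\in(0,\pi)$ has $|\Lambda(\Omega)|=\varepsilon/(4c_0)$. Then $\sigma\Omega+\rho\Omega^2$ is bounded by an absolute constant. It follows that $1/\Omega\gtrsim\sigma+\sqrt\rho$. Since $\sigma\ge1/3$, it also follows that
\[
0<J(\Omega)/\Omega\le\sigma+\tau\Omega^2\le c_1\sigma
\]
for an absolute constant $c_1\ge1$. Put
\[
\theta:=\sqrt{\varepsilon/(4c_1)},\qquad \sigma':=\theta^2J(\Omega)/\Omega,\qquad
R:=d/\Omega,\qquad r:=\theta R,
\]
and let $\Phi_d:=\Psi^+_{\Lambda(\Omega)r,R}$. This function is $(\varepsilon\theta/4)$-smooth. The two identities follow from \eqref{gadget}, and $|\nabla_x\Phi_d|=\varepsilon\theta d/(4c_0\Omega)$.
\end{proof}

\subsection{Three families of problems}

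\textbf{a) Quadratic losses.}
Let $0<\lambda<1$ and $\omega=2\pi j/B$ with $0<j<B$. On $\mathbb C$, take
\[
f_b(x)=\tfrac\lambda2|x|^2+\langle(\Lambda(\omega)-\lambda)e^{i\omega b},x\rangle .
\]
Then $F=\lambda|x|^2/2$, the sequence $x^k=e^{i\omega k}$ is an orbit, and $\zeta=|\Lambda(\omega)-\lambda|$. Applying Lemma \ref{lem:launch} and letting $\lambda\uparrow1$, we get
\begin{equation}\label{quad}
\Gamma_B\ge|1-\Lambda(2\pi j/B)|^{-2}.
\end{equation}
For $\sigma\ge2$ there is a frequency $\omega_*$ with $|1-\Lambda(\omega_*)|^{-2}=\kappa$. It is $0$ if $a_2\le0$, and otherwise it is given in Case 2 of Appendix \ref{app:A}. Letting $B\to\infty$ with $2\pi j/B\to\omega_*$ proves part (iii).

\medskip\noindent
\textbf{b) Below the threshold.}
Let $\sigma\le(1-\varepsilon)B/4$, and apply Lemma \ref{lem:load} with $d=1$. Let $T_b$ be a function on $\mathbb R$ with
\[
T_b'(t)=-(\sigma+\sigma')\Big(1-\frac4B\operatorname{dist}(t,\,b+B\mathbb Z)\Big).
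\]
This derivative is periodic with mean zero, so $T_b$ is bounded. Its Lipschitz constant is
\[
4(\sigma+\sigma')/B\le(1-\varepsilon)(1+\varepsilon/4)\le1-3\varepsilon/4 .
\]
Hence $f_b(t,x):=T_b(t)+\Phi_1(t,x)$ is bounded and $(1-\varepsilon/2)$-smooth, and we may take $\zeta=3\sigma$.

At $(k,re^{i\Omega k})$ we have $\partial_tf_k=-\sigma$ and $\nabla_xf_k=\Lambda(\Omega)x^k$. So these points form an orbit. Along it, $\|\nabla F\|\ge|\nabla_x\Phi_1|\gtrsim\sigma+\sqrt\rho$. Lemma \ref{lem:launch} gives $\Gamma_B\gtrsim1+\rho/\sigma^2$, which proves part (i).

\medskip\noindent
\textbf{c) Above the threshold.}
Let $B\ge3$ and $\sigma\ge(1+\varepsilon)B/4$. Put
\begin{equation}\label{Theta}
\Theta:=\frac\sigma B+\frac\rho{B^2}\ge\frac14,\qquad\text{so that}\qquad
\varphi=\frac1{\Theta^2}+\frac{\rho}{(\sigma B\Theta)^2}.
\end{equation}
Since $|\Lambda(2\pi/B)|\asymp\Theta$, inequality \eqref{quad} gives $\Gamma_B\gtrsim\Theta^{-2}$. To obtain the second term of $\varphi$, we drive the drift by a fast rotation.

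For $\omega\in[\pi/B,2\pi/B]\subset(0,2\pi/3]$, the formulas \eqref{Lam} give
\begin{equation}\label{fast}
|\Lambda(\omega)|\ge\frac{2\sigma\omega}{3\pi}\ge\frac16,\qquad
|\Lambda(\omega)|\asymp\Theta,\qquad
J(\omega)\gtrsim\omega(\sigma+\rho\omega^2)\gtrsim\frac{\Theta}{B}.
\end{equation}
Let $R:=2c_0\ge6$ and $\omega_d:=2\pi/B-d/R$. With $\sigma'$ from Lemma \ref{lem:load}, consider the equation
\begin{equation}\label{balance}
(\sigma+\sigma')d=\frac{J(\omega_d)}{R\,|\Lambda(\omega_d)|^2},\qquad 0\le d\le\frac{\pi R}{B}.
\end{equation}
By \eqref{fast}, its right-hand side lies in $(0,1]$. Its left-hand side runs from $0$ to a value above $1$. So there is a solution $d>0$, and \eqref{fast} shows that $d\gtrsim1/(\sigma B\Theta)$.

On $\mathbb R\times\mathbb C^2$, define
\[
f_b(t,x,x'):=\Phi_d(t,x)+\Psi^-_{A_b,R}(t,x'),\qquad A_b:=e^{2\pi ib/B}.
\]
These functions are bounded and $\frac34$-smooth. Since $\sum_bA_b=0$, their mean is $\Phi_d$, and we may take $\zeta=c_0$. Consider the points
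\[
\big(kd,\ re^{i\Omega k},\ e^{i\omega_dk}/\Lambda(\omega_d)\big).
\]
Their last coordinate has modulus at most $6\le R$, and $A_ke^{-ikd/R}=e^{i\omega_dk}$. Thus \eqref{gadget} applies. Together with \eqref{balance} it gives $\partial_tf_k=-\sigma d$ and shows that the points form an orbit. Along this orbit,
\[
\|\nabla F\|\gtrsim\sqrt\rho\,d\gtrsim\frac{\sqrt\rho}{\sigma B\Theta}.
\]
Lemma \ref{lem:launch} now gives the second term of $\varphi$. This proves part (ii) and completes the proof of Theorem \ref{thm:C}. \qed

\section{Conclusion}\label{sec:conc}

Under Assumptions \ref{a1}--\ref{a3}, condition \eqref{range} and zero initial multipliers, the sampling floor of BADM can be made arbitrarily small through the proximal parameter alone when $\sigma>\eta B/4$. When $\sigma<\eta B/4$, this is impossible in the worst case. We have not determined the floor at $\sigma=\eta B/4$, or its exact order above the threshold for $B=2$. Our lower bounds concern the floor only, and we do not claim that the coefficients of $1/K$ are optimal.

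\appendix

\section{Proof of Theorem \ref{thm:A}}\label{app:A}

Both appendices use the following inequality for a $1$-smooth function $f$ \cite{thg}:
\begin{equation}\label{interp}
f(\bz')-f(\bz)\le\tfrac12\langle\nabla f(\bz)+\nabla f(\bz'),\bz'-\bz\rangle
+\tfrac14\|\bz'-\bz\|^2-\tfrac14\|\nabla f(\bz')-\nabla f(\bz)\|^2 .
\end{equation}
It is the usual cocoercivity inequality for the convex $2$-smooth function $f+\|\cdot\|^2/2$. We also use the standard bound $\|\nabla F\|^2\le2(F-F^*)$.

\begin{lemma}\label{lem:cert}
Let $0<\gamma\le1$ and $0<C\le4w$. Suppose that the polynomial
\[
P(v):=(wv-\gamma)(\sigma^2+\rho\tau v)+C\big(1-\tfrac v4\big)(\sigma+\tau v)
-(1+2v)\Big[w(1-\gamma+wv)+\tfrac{C^2}4\big(1-\tfrac v4\big)\Big]
\]
is nonnegative on $[0,4]$. Then, under the hypotheses of Theorem \ref{thm:A},
\[
\gamma\,\mathcal G_K\le\zeta^2+\big(C+2\sqrt{w(1-\gamma)}\big)\Delta/K .
\]
\end{lemma}

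\begin{proof}
For $\lambda\in\mathbb C$, let
\[
Q(\lambda,\omega):=|\lambda-\Lambda|^2-\gamma|\lambda|^2-C\sin\omega\,\Im\lambda+wv(|\lambda|^2-1).
\]
Let $v>0$ and $M:=1-\gamma+wv$. Completing the square, and using \eqref{Lam} and $\sin^2\omega=v(1-v/4)$, we find
\begin{equation}\label{square}
Q(\lambda,\omega)=M|\lambda-\lambda_\omega|^2+\frac{vP(v)}{M(1+2v)}\ge0,\qquad
\lambda_\omega:=\frac{\Lambda+\frac i2C\sin\omega}{M}.
\end{equation}
The counterpart of $Q$ in the time domain is
\[
s_k:=\|\bh^k-\bg^k\|^2-\gamma\|\bg^k\|^2-\tfrac C2\langle\bg^k+\bg^{k+1},\bd^k\rangle
+w\big(\|\bg^{k+1}-\bg^k\|^2-\|\bd^k\|^2\big).
\]
The last bracket is nonpositive and $w\ge C/4$. Hence \eqref{interp} gives
\begin{equation}\label{mid}
\sum_{k=1}^Ks_k\le K\zeta^2-\gamma K\mathcal G_K+C\big(F(\bz^1)-F(\bz^{K+1})\big).
\end{equation}
We now extend this finite run to square-summable sequences on $\mathbb Z$ that satisfy \eqref{rec}.

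For $k>K$, set $\bh^k:=\bg^k$, define $\bn^k$ and $\bd^k$ by \eqref{rec}, and set $\bg^{k+1}:=\bg^k+\bd^k$. This linear recursion has the characteristic polynomial $\tau\xi^2-(\tau+\rho-2)\xi+\rho-1$. By \eqref{range}, the polynomial is positive at $\pm1$, and $|\rho-1|<\tau$. So its roots lie in the open unit disc, and the sequences decay geometrically. Telescoping gives
\begin{equation}\label{tail}
\sum_{k>K}s_k\le\tfrac C2\|\bg^{K+1}\|^2\le C\big(F(\bz^{K+1})-F^*\big).
\end{equation}
For $k\le0$, set $\bn^k=\bh^k=\bd^k=0$ and $\bg^k:=t^{1-k}\bg^1$, where $0<t<1$. Then
\begin{equation}\label{head}
\sum_{k\le0}s_k=\frac{(1-\gamma)t^2+w(1-t)^2}{1-t^2}\,\|\bg^1\|^2 .
\end{equation}
The infimum of this fraction over $t$ is at most $\sqrt{w(1-\gamma)}$. To see this, take $t=\sqrt w/(\sqrt w+\sqrt{1-\gamma})$ if $\gamma<1$, and let $t\uparrow1$ if $\gamma=1$.

In each coordinate, take the Fourier transforms $\hat g=\sum_kg^k\xi^{-k}$, $\hat h$ and $\hat d$, and put $\hat x:=\hat d/(\xi-1)$. Then \eqref{rec} gives $\hat h=\Lambda\hat x$. By Parseval's identity, the contribution of this coordinate to $\sum_{k\in\mathbb Z}s_k$ is the mean over $\omega$ of $|\hat x|^2Q(\hat g/\hat x,\omega)$, read as $M|\hat g|^2$ where $\hat x=0$. So $\sum_{k\in\mathbb Z}s_k\ge0$. Adding \eqref{mid}--\eqref{head} and using $\|\bg^1\|^2\le2\Delta$ proves the lemma.
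\end{proof}

It remains to choose $(\gamma,C,w)$.

\medskip\noindent
\textbf{Case 1: $\sigma\ge2$ and $a_2\le0$.}
Take $\gamma=1$, $C=2\sigma$ and $w=\max\{\sigma/2,\rho-\sigma/2\}$. Then $P(0)=0$, and $P(v)/v$ is affine. Its values at $v=0$ and $v=4$ are
\[
w\sigma^2-w^2-(\rho-\sigma/2)^2\qquad\text{and}\qquad(w-\tfrac14)(\sigma+2\rho)^2-9w^2 .
\]
Suppose that $\rho\le\sigma$. The first value is at least $(\sigma^3-\sigma^2)/2\ge0$. The second is at least $\frac14[(2\sigma-1)\max\{25,\sigma^2\}-9\sigma^2]\ge0$.

Suppose that $\rho>\sigma$. The first value is $-wa_2\ge0$. The second is nonnegative because $w\ge1$ and $(\sigma+2\rho)^2=4(w+\sigma)^2\ge16w\sigma$. Lemma \ref{lem:cert} now gives part (i).

\medskip\noindent
\textbf{Case 2: $\sigma\ge2$ and $a_2>0$.}
Here $\rho>3$ and $a_1>2\tau$. By \eqref{Lam},
\[
|1-\Lambda|^2=1-\frac{v(a_2-a_1v)}{1+2v}.
\]
This is minimized at the positive root $v_*$ of $2a_1v(1+v)=a_2$. We have $\tau v_*\le a_2/(2\rho-2)<1$, so $v_*<1/5$. Let $\omega_*\in(0,\pi)$ be the corresponding frequency. The minimum value is $\gamma:=1-a_1v_*^2$, and
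\[
\gamma\ge J(\omega_*)^2\ge\sigma^2v_*/3,\qquad 0<1-\gamma\le\rho v_* .
\]
Solving for $v_*$ shows that $1/\gamma=\kappa$. Hence $1<\kappa\le1+3\rho/\sigma^2$. Take
\[
C:=\frac{2(\sigma+\tau v_*)}{1+2v_*},\qquad
w:=\frac{\sigma^2+\tau v_*-2a_1v_*^2}{2(1+2v_*)}.
\]
Then $C\le4w$, since $\sigma^2-\sigma\ge2>2a_1v_*^2$.

Substitution in \eqref{Lam} gives $\lambda_{\omega_*}=1$. Also, $Q(1,\omega)=|1-\Lambda|^2-\gamma$ vanishes together with its derivative at $\omega_*$. The identity in \eqref{square} with $\lambda=1$ therefore shows that $P(v_*)=P'(v_*)=0$. The coefficient of $v^2$ in $P$ is
\[
w\rho\tau-C\tau/4-2w^2+C^2/8\ge w(a_1-2w)>0,
\]
because $2w\le\sigma^2+1<2\tau<a_1$. So $P\ge0$. Finally,
\[
C+2\sqrt w\le2\sigma+2+\sqrt{2\sigma^2+2}\le5\sigma,
\]
and Lemma \ref{lem:cert} gives part (ii).

\medskip\noindent
\textbf{Case 3: $1/3\le\sigma<2$.}
Here $\rho>3/2$ and $\tau\ge5/2$. Take $w=1/24$, $C=4w$ and $\gamma=1/(240\tau)$. Expansion gives
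\[
P\ge wP_0-4w^2(1+2v)-\gamma(\sigma^2+\rho\tau v),
\]
where
\[
P_0:=4\sigma-1+(4\rho+3\sigma+\sigma^2-2)v+\tau(\rho-1)v^2\ge\tfrac13+3\rho v .
\]
Since $1+2v\le3P_0$ and $\sigma^2+\rho\tau v\le5\tau P_0$, we get $P\ge0$. Thus $\mathcal G_K\le240\tau(\zeta^2+\Delta/K)$. Together with Cases 1 and 2, this proves part (iii). \qed

\section{Proof of Theorem \ref{thm:B}}\label{app:B}

Let $\Theta$ be as in \eqref{Theta}, and put $T:=\sigma+\rho/\sigma\ge B/4$ and $E:=\Delta+\zeta^2$. We must prove that
\begin{equation}\label{goal}
\sum_{k=1}^K\|\bg^k\|^2\lesssim\varphi K\zeta^2+TE .
\end{equation}
We may assume that $\varphi$ and $T/K$ are smaller than any given constant depending on $\varepsilon$, for the following reasons.

First, $\varphi\le\Theta^{-2}+(\sigma^2\Theta)^{-1}$. So if $\varphi\gtrsim1$, then $\Theta\lesssim1$ and $\rho\lesssim B^2\lesssim\sigma^2$, and \eqref{goal} follows from Theorem \ref{thm:A}(iii). Second, if $\varphi\le1$ and \eqref{goal} holds at some $K_0\asymp T$, then its left-hand side is $O(TE)$ for all $K\le K_0$.

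In particular, we assume that $\Theta\ge8$ and $K\ge\max\{2,T\}$. The constants below do not depend on how small $\varphi$ and $T/K$ are finally taken.

For $k\le0$, set $\bz^k=\bz^1$ and $\bn^k=\bh^k=\bd^k=0$. Define the differences and the mean over one epoch by
\[
\by^k:=\bz^k-\bz^{k-B},\qquad \bu^k:=\bh^k-\bh^{k-B},\qquad
\bH^k:=\frac1B\sum_{j=0}^{B-1}\bh^{k-j}.
\]
Steps $k$ and $k-B$ use the same batch, so
\begin{equation}\label{lip}
\|\bu^k\|\le\|\by^k\|\qquad(k>B).
\end{equation}
For sequences we use the weights $r_k:=(1-1/K)^k$, the inner product $\langle\bu,\by\rangle_r:=\sum_{k\ge1}r_k\langle\bu^k,\by^k\rangle$, and its norm $\|\cdot\|_r$. By Theorem \ref{thm:A} and \eqref{rec}, all our sequences grow at most polynomially. So every series below converges absolutely. Delaying a sequence does not increase its norm, and hence $\|\bd\|_r\le3\|\bn\|_r$.

\medskip\noindent
\textbf{Step 1: the first epoch.}
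By \eqref{rec},
\[
\bn^k=-\frac1\tau\sum_{j=1}^k(\rho/\tau)^{k-j}\bh^j,\qquad
\bz^{k+1}-\bz^1=\bn^k+\sum_{j=1}^k\bn^j .
\]
For $k\le B$ this gives
\[
\|\by^k\|\le2\min\Big\{\frac B\tau,\frac1\sigma\Big\}\sum_{j<k}\|\bh^j\|
\le\frac4\Theta\max_{j\le B}\|\bh^j\| .
\]
Moreover, $\|\bh^k\|\le\sqrt{2\Delta}+\zeta+\|\by^k\|$ for $k\le B$. Since $\Theta\ge8$, we conclude that
\begin{equation}\label{first}
\|\bh^k\|+\|\bg^k\|\lesssim\sqrt E,\qquad \|\by^k\|\lesssim\sqrt E/\Theta\qquad(1\le k\le B).
\end{equation}

\medskip\noindent
\textbf{Step 2: comparing consecutive visits to a batch.}
By adding constants, we may assume that $F^*=0$ and that $f_b(\bz^1)=\Delta$ for all $b$. For $k>B$, inequality \eqref{interp} applied to $f_k$ gives
\[
f_k(\bz^k)-f_k(\bz^{k-B})\le\tfrac12\langle\bh^k+\bh^{k-B},\by^k\rangle+\tfrac14\|\by^k\|^2 .
\]
For $k\le B$, smoothness and \eqref{first} give the same inequality with an extra term $O(E)$. Multiplying by $r_k$ and summing, we obtain
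\begin{equation}\label{work}
\mathcal W:=-\tfrac12\sum_{k\ge1}r_k\langle\bh^k+\bh^{k-B},\by^k\rangle
\le\tfrac14\|\by\|_r^2+O(BE)-(1-r_B)\sum_{k\ge1}r_kf_k(\bz^k).
\end{equation}

The individual $f_b$ need not be bounded below, so we sum by parts. Let $U_k:=\sum_{j=1}^k(f_j-F)$. By Assumption \ref{a3}, $U_k$ is periodic in $k$. Hence it is $B\zeta$-Lipschitz, and it vanishes at $\bz^1$. Since $F\ge0$,
\begin{align*}
\sum_{k\ge1}r_kf_k(\bz^k)
&\ge\sum_{k\ge1}r_{k+1}\big(U_k(\bz^k)-U_k(\bz^{k+1})\big)+\sum_{k\ge1}(r_k-r_{k+1})U_k(\bz^k)\\
&\ge-2B\zeta\sum_{k\ge1}r_{k+1}\|\bd^k\|\ \ge\ -6B\zeta\sqrt K\,\|\bn\|_r .
\end{align*}
The second inequality uses $|U_k(\bz^k)|\le B\zeta\sum_{j<k}\|\bd^j\|$, and the third uses $\sum_{k\ge1}r_k\le K$. Since $0\le1-r_B\le B/K$, Young's inequality turns \eqref{work} into
\begin{equation}\label{Wup}
\mathcal W\le\tfrac14\|\by\|_r^2+O\big(BE+B^3\|\bn\|_r^2/K\big).
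\end{equation}

\medskip\noindent
\textbf{Step 3: a lower bound on $\mathcal W$.}
Let $q:=\sqrt{1-1/K}\,e^{-i\omega}$ and $\hat\bn:=\sum_{k\ge1}\bn^kq^k$, and define the transforms of the other sequences in the same way. Write $\avg$ for the mean over $\omega\in[-\pi,\pi]$, so that $\|\bn\|_r^2=\avg\|\hat\bn\|^2$. Put
\[
a:=1-q,\qquad D:=\sum_{j=0}^{B-1}q^j,\qquad Y:=q(2-q)D=(1-a^2)D,\qquad p:=\frac{1+q^B}2 .
\]
By \eqref{rec}, $\hat\bh=-(\sigma+\rho a)\hat\bn$ and $\hat\by=Y\hat\bn$. Hence
\[
\mathcal W=\avg\big(V\|\hat\bn\|^2\big),\qquad V:=\sigma\Re(\bar pY)+\rho\Re(\bar a\bar pY).
\]
Because $\rho$ may be arbitrarily large, we compute the second term exactly. Let
\[
Z:=\bar p\,aD=\tfrac12(1-|q|^{2B})+i|q|^B\sin B\omega .
\]
Then $\bar a\bar pY=Z(\bar a/a-|a|^2)$. Using $2\Re a=|a|^2+1/K$, we get
\[
\Re(\bar a\bar pY)=\Re Z\,\big(\Re(\bar a/a)-|a|^2\big)+\Big(1+\frac1{K|a|^2}\Big)\Im a\,\Im Z .
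\]
Since $0\le\Re Z\le B/(2K)$ and $|Z|\le|a||D|\le B|a|$, it follows that
\begin{equation}\label{V}
V=\sigma\Re(\bar pY)+\rho\,\Im a\,\Im Z+O(\rho B/K),\qquad
\Im a\,\Im Z=|q|^{B+1}\sin\omega\sin B\omega .
\end{equation}

We split the frequencies at $c_2/B$, where $c_2\in(0,1]$ is a small constant depending on $\varepsilon$. As $T/K$ is small, we may assume that $K\ge B/c_2$.

Suppose that $|\omega|\le c_2/B$. Then $|a|\le2c_2/B$, so $p$ and $Y/B$ differ from $1$ by at most an absolute multiple of $c_2$. We fix $c_2$ so small that
\[
|Y|\ge B/2,\qquad \Re(\bar pY)\ge(1-\varepsilon/4)|Y|^2/B .
\]
On this range we also have $\sin\omega\sin B\omega\ge0$.

Suppose that $|\omega|>c_2/B$. Then $|a|\gtrsim1/B$. Since $\Re a\ge0$, we get $|\sigma+\rho a|\gtrsim\sigma+\rho|a|\gtrsim B\Theta$. As $|Y|\le3|D|\le3B$, the three quantities $\sigma|Y|^2/B$, $\sigma|\bar pY|$ and $\rho|\Im a\,\Im Z|$ are all $O((\sigma+\rho|a|^2)|D|)$. Let $\nu:=|1-q^B|=|a||D|$. Then
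\[
(\sigma+\rho|a|^2)|D|\,\|\hat\bn\|^2
=\frac{\sigma+\rho|a|^2}{|a|\,|\sigma+\rho a|^2}\,\nu\|\hat\bh\|^2
\lesssim\mu\,\nu\|\hat\bh\|^2,\qquad
\mu:=\frac\sigma{B\Theta^2}+\frac1{B\Theta}\le\frac2\Theta .
\]

Combining the two ranges, we obtain
\begin{gather}
\|\bn\|_r^2\lesssim\frac{\|\by\|_r^2}{B^2}+\frac{\|\bh\|_r^2}{B^2\Theta^2},\label{n}\\
\mathcal W\ge\Big(1-\frac\varepsilon4\Big)\frac\sigma B\|\by\|_r^2
-O\Big(\mu\avg(\nu\|\hat\bh\|^2)+\frac{\rho B}K\|\bn\|_r^2\Big).\label{Wlow}
\end{gather}

\medskip\noindent
\textbf{Step 4: the displacement per epoch.}
The hypothesis $\sigma\ge(1+\varepsilon)B/4$ gives $\frac14\le(1-\frac\varepsilon2)\frac\sigma B$. This is where the exact threshold enters. Comparing \eqref{Wup} with \eqref{Wlow}, and using $B^3+\rho B\lesssim B^3\Theta$ and \eqref{n}, we get
\[
\frac\sigma B\|\by\|_r^2\lesssim BE+\mu\avg(\nu\|\hat\bh\|^2)+\frac{B\Theta}K\|\by\|_r^2+\frac BK\|\bh\|_r^2 .
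\]
Since $B\Theta\le4T\sigma/B$ and $T/K$ is small, the third term can be moved to the left. So there is a constant $c_3$, depending only on $\varepsilon$, such that
\begin{equation}\label{y0}
\frac\sigma B\|\by\|_r^2\le c_3\Big(BE+\frac BK\|\bh\|_r^2+\mu\avg(\nu\|\hat\bh\|^2)\Big).
\end{equation}

Split $\bu=\bu_1+\bu_2$, where $\bu_1$ is supported on $1\le k\le B$ and $\bu_2$ on $k>B$. By \eqref{first} and \eqref{lip}, $\|\bu_1\|_r^2\lesssim BE$ and $\|\bu_2\|_r\le\|\by\|_r$. Note that $\|\hat\bu\|=\nu\|\hat\bh\|$. For any $\nu_0>0$, treating the cases $\nu\le\nu_0$ and $\nu>\nu_0$ separately gives
\[
\nu\|\hat\bh\|^2\le\nu_0\|\hat\bh\|^2+\frac{2\|\hat\bu_2\|^2}{\nu_0}+\frac{2\|\hat\bu_1\|^2}{\sqrt{\nu_0\nu}} .
\]
As a function of $\omega$, $\|\hat\bu_1\|^2$ is a trigonometric polynomial of degree less than $B$. The function $\nu$ has period $2\pi/B$ and satisfies $\nu\ge|\sin B\omega|$. Orthogonality therefore yields
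\[
\avg\big(\nu^{-1/2}\|\hat\bu_1\|^2\big)=\|\bu_1\|_r^2\,\avg(\nu^{-1/2})\lesssim BE .
\]
Choose $\nu_0:=4c_3\mu B/\sigma$. The term in $\bu_2$ then contributes at most half of the left-hand side of \eqref{y0}. Also $\nu_0\gtrsim\Theta^{-2}$, so $\mu\nu_0^{-1/2}\lesssim1$. We conclude that
\begin{equation}\label{y}
\frac\sigma{B^2}\|\by\|_r^2\lesssim E+\Big(\frac1K+\frac{\mu^2}\sigma\Big)\|\bh\|_r^2 .
\end{equation}

\medskip\noindent
\textbf{Step 5: from displacements to gradients.}
By \eqref{rec}, $2\bh^k-\bh^{k-1}=\rho\bd^{k-1}-\tau\bd^k$ for all $k\in\mathbb Z$. Summing over $B$ consecutive steps gives
\[
B(2\bH^k-\bH^{k-1})=\rho\by^k-\tau\by^{k+1}.
\]
Take the inner product with $r_k\bH^k$ and sum over $k\ge1$. Since $\by^1=0$ and $\bH^{k+1}-\bH^k=\bu^{k+1}/B$, summation by parts gives
\[
B\|\bH\|_r^2\le\frac\rho B\langle\bu,\by\rangle_r-\Big(\sigma+\frac\rho K\Big)\sum_{k\ge1}r_k\langle\bH^k,\by^{k+1}\rangle .
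\]
By \eqref{lip} and \eqref{first}, $\langle\bu,\by\rangle_r\le\|\by\|_r^2+O(BE/\Theta)$. We also have $\rho/K\le\sigma$, $r_k\le2r_{k+1}$ and $\rho/\Theta\le B^2$. Young's inequality now yields
\begin{equation}\label{H}
\|\bH\|_r^2\lesssim\frac{\sigma^2+\rho}{B^2}\|\by\|_r^2+BE=\frac{\sigma T}{B^2}\|\by\|_r^2+BE .
\end{equation}

For $k\ge B$, Assumption \ref{a3} gives $\bg^k=\frac1B\sum_{j=0}^{B-1}\nabla f_{k-j}(\bz^k)$. Hence
\[
\|\bg^k-\bH^k\|\le\frac1B\sum_{j=0}^{B-1}\|\bz^k-\bz^{k-j}\|\le\sum_{j=1}^{B-1}\|\bd^{k-j}\| .
\]
Using \eqref{first} for $k<B$, we get $\|\bg\|_r^2\lesssim\|\bH\|_r^2+B^2\|\bn\|_r^2+BE$. Insert \eqref{n}, \eqref{H} and \eqref{y}, and recall that $B\le4\sigma\le4T$. The result is
\[
\|\bg\|_r^2\lesssim TE+\Big(\frac TK+\frac{T\mu^2}\sigma+\frac1{\Theta^2}\Big)\|\bh\|_r^2 .
\]
Since $(\sigma^2+\rho)/B^2\le\Theta^2+\Theta$, we have
\[
\frac{T\mu^2}\sigma\lesssim\frac{\sigma^2+\rho}{B^2\Theta^4}+\frac{1+\rho/\sigma^2}{B^2\Theta^2}\lesssim\varphi .
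\]
Finally, $\|\bh\|_r^2\le2\|\bg\|_r^2+2K\zeta^2$. As $\varphi$ and $T/K$ are small, we can move the term in $\|\bg\|_r^2$ to the left and obtain
\[
\|\bg\|_r^2\lesssim TE+\varphi K\zeta^2 .
\]
Since $r_k\ge1/4$ for $k\le K$, this proves \eqref{goal}. \qed

\end{document}
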